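# Conservative Correction of Policy Sampling Error in Batch Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch temporal difference (TD) learning weights each action by how often it happened to be sampled. Pavse et al. (2020) proposed PSEC-TD(0) to remove this *policy sampling error*. Their main theorem states that it converges whenever the observed states have linearly independent features. We show that the theorem is false, even on-policy, and we repair and strengthen it. Our algorithm, *conservative PSEC-TD(0)*, converges for every batch and every feature map at an explicit step size. For any $\varepsilon\in(0,1]$ and any number $m$ of on-policy episodes, its updates are unbiased and have at most $1+\varepsilon$ times the variance of the TD(0) updates. That variance also exceeds the Cramér–Rao bound, which contains no policy sampling error, by only $O(K/(\varepsilon m^2))$. Here $K$ counts time-indexed state–action pairs, and no minimum visitation probability is assumed. We transfer both guarantees to the learned value function. Finally, we prove that the dependence on $K$ and $m$ is optimal among all estimators, and that the dependence on $\varepsilon$ is optimal among nonnegative, reward-independent reweightings.

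## 1. Introduction

Estimating the value function of a known policy from a fixed set of episodes is a basic step in reinforcement learning. The classical method is batch TD(0) (Sutton, 1988). Pavse et al. (2020) observed that it evaluates the empirical policy of the batch rather than the known policy. Their *policy sampling error corrected* TD(0), or PSEC-TD(0), reweights updates by the ratio of the true to the empirical action probability. Their main result (Theorem 3 there) asserts convergence for linearly independent state features, and their argument for data efficiency rests on the form of the limit.

The correction has a side effect. Suppose an action of probability $1/2$ is taken once in 18 visits to a state. PSEC gives that transition weight 9, while the next transition of the same episode keeps weight 1. More weight now enters the next state than leaves it. The stability of TD(0) depends on this not happening, and we show that PSEC-TD(0) can diverge on exactly this batch. PSEC also drops actions that were never sampled, and the resulting bias can be much larger than the error it removes.

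We give a correction that avoids both problems. It conserves weight along the batch, keeps every weight close to 1, and is calibrated to be exactly unbiased. Our contributions are as follows:

1. We disprove the convergence theorem for PSEC-TD(0), and recover its conclusion, on- and off-policy, with an additional state weight (Section 3).
2. We introduce conservative PSEC-TD(0) and prove that it converges with no assumption on the features (Section 4.1).
3. We prove finite-sample data efficiency: the method is never much worse than TD(0), and it leaves policy sampling error only in a second-order term (Section 4.2).
4. We prove matching lower bounds for that term (Section 5).

## 2. Background

This section fixes notation and recalls the algorithms that we compare.

### 2.1 Notation and Definitions

We consider a finite episodic Markov decision process (MDP). It has non-terminal states $\mathcal S$, actions $\mathcal A$, a start distribution, transition function $P$, rewards $R(s,a,s')$ and discount $\gamma\in[0,1]$. The evaluation policy $\pi$ is known. Under $\pi$ the episode length $L$ is almost surely finite, and so it has geometric tails.

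Let $d(s)$ be the expected number of visits to $s$ in an episode. In on-policy statements we discard states with $d(s)=0$. Each state has a feature vector $x(s)$. Features and values are zero at terminal states.

For a random vector $Z$ we write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$ and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Matrices carry the Frobenius norm. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.2 Batch Value Prediction

A batch consists of $m$ complete episodes with transitions $(s_t^i,a_t^i,r_t^i,s_{t+1}^i)$. Unless we say otherwise, the episodes are independent and generated by $\pi$. The mean squared value error (MSVE) of an estimate $\hat v$ is $\|\hat v-v^\pi\|_\pi^2$, where
$$\|v\|_\pi^2=\frac1{\mathbb EL}\sum_s d(s)v(s)^2 .$$

Given transition weights $W_t^i$, *weighted batch TD(0)* repeats the update
$$w\leftarrow w+\alpha\sum_{i,t}W_t^i\,\big[r_t^i+\gamma w^\top x(s_{t+1}^i)-w^\top x(s_t^i)\big]\,x(s_t^i).\tag{1}$$
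Ordinary batch TD(0) has $W\equiv1$. With infinite data it reaches the *TD fixed point* $v^*$. This is the unique function in the span of the features at which the expected update vanishes (see Lemma 7). If $v^\pi$ lies in that span, then $v^*=v^\pi$.

### 2.3 Batch Linear PSEC-TD(0)

Let $\hat\pi$, $\hat P$ and $\bar R$ be the count-based estimates of the policy, the transitions and the mean rewards. Index rows by the observed non-terminal states. Let $X$ have rows $x(s)^\top$, let $n(s)$ be the visit count of $s$, and let $D=\operatorname{diag}(n)$. Summing over the actions observed in $s$, put
$$U(s,s')=\sum_a\pi(a|s)\hat P(s'|s,a),\qquad \bar r(s)=\sum_a\pi(a|s)\bar R(s,a).$$
PSEC-TD(0) multiplies each target $r+\gamma w^\top x(s')$ by $\pi(a|s)/\hat\pi(a|s)$. Its batch update is
$$w\leftarrow w+\alpha X^\top D\,(\bar r+\gamma UXw-Xw).\tag{2}$$

Theorem 3 of Pavse et al. (2020) states that, if the rows of $X$ are linearly independent and $\alpha$ is small enough, then $Xw$ converges from every initial vector to
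$$\hat v_{\rm PSEC}=(I-\gamma U)^{-1}\bar r.\tag{3}$$
They also consider a variant that multiplies the whole TD error by the ratio. The two updates agree at each state where every action of positive probability has been observed.

## 3. Divergence of Batch Linear PSEC-TD(0)

In this section we show that the stated theorem fails, and we give the change that restores it. Its proof appeals to Sutton's argument for TD(0). That argument needs $n^\top\gamma U\le n^\top$, which holds for the empirical transition matrix but need not hold for $U$.

**Theorem 1 (Divergence).** *Both statements below hold for both variants of PSEC-TD(0). In each, the MDP is deterministic and acyclic, the data are on-policy, and the feature vectors of all states are linearly independent.*

*(a) For every $\gamma\in(0,1]$ and $m>1+16/\gamma^2$, there are a two-state problem and a batch of $m$ episodes, of positive probability, on which the predictions are unbounded. This holds for every $\alpha>0$ and every initial vector other than the fixed point.*

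*(b) For every $m\ge3$ and $\delta>0$, there is a problem with $\gamma<1$ in which, with probability at least $1-\delta$ over the batch, the predictions are unbounded for every $\alpha>0$ and almost every initial vector.*

The proof is in Appendix B. The failure cannot occur with one-hot features, so it does not affect the tabular experiments of Pavse et al.

The missing inequality can be restored with the emphatic state weights of Sutton et al. (2016), computed in the empirical model. Pavse et al. suggested such a combination for the off-policy case, which they left open.

**Proposition 2 (Emphatic repair).** *Take any batch, on- or off-policy. Assume that $\gamma<1$, or that $\pi$ gives positive probability to every observed action. In (2), replace $D$ by $E=\operatorname{diag}(e)$, where $e^\top=n^\top(I-\gamma U)^{-1}$. Then, for any features and any $0<\alpha<1/\lambda_{\max}(X^\top EX)$, the iterates converge geometrically from every initial vector. If the rows of $X$ are linearly independent, the predictions converge to (3).*

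The proof is in Appendix C. Convergence alone does not give data efficiency, for two reasons.

First, the limit (3) is biased by unobserved actions. Theorem 6 shows that its MSVE can exceed that of TD(0) by a factor of order $m$.

Second, PSEC-TD(0) corrects an action's frequency but not the frequency of the states that follow it. Take $\gamma=1$ and $x\equiv1$. Let two equiprobable actions lead through two different states to termination, with rewards $(+1,-1)$ and $(-1,+1)$. TD(0) returns the best constant, $0$, on every batch. If the action counts are $N_1,N_2\ge1$, PSEC-TD(0) returns $(N_2-N_1)/m$. Here the correction creates a squared error of order $1/m$.

## 4. Batch Linear Conservative PSEC-TD(0)

We now introduce conservative PSEC-TD(0), or C-PSEC-TD(0). Fix $\varepsilon\in(0,1]$ and set $\eta=\sqrt\varepsilon/10$.

Suppose $n$ actions are drawn from probabilities $(\pi_a)$, and action $a$ occurs $N_a$ times. The PSEC ratio is $n\pi_a/N_a$. We clip this ratio, recalibrate its numerator, and recenter it. For $c\ge0$ and integers $k\ge0$, let
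$$\psi_c(k)=\operatorname{median}\{(1-\eta)k,\ c,\ (1+\eta)k\}.$$
Thus $\psi_c(k)/k$ is $c/k$ clipped to $[1-\eta,1+\eta]$.

**Definition 1 (Conservative ratios).** If $n<1+\eta^{-2}$, set $\rho_a=1$. Otherwise, for each $a$ with $\pi_a>0$, let $c_a$ be the smallest solution of
$$\mathbb E\,\psi_{c_a}\big(\mathrm{Bin}(n-1,\pi_a)\big)=n\pi_a,\tag{4}$$
and write $\psi_a=\psi_{c_a}$. For each observed action, set
$$\rho_a=1+\frac{\psi_a(N_a)}{N_a}-\frac1n\sum_b\psi_b(N_b).$$

The left side of (4) is continuous, piecewise linear and nondecreasing in $c_a$. It runs from $(1-\eta)(n-1)\pi_a$ to $(1+\eta)(n-1)\pi_a>n\pi_a$, so a solution exists. Since $\psi_b(0)=0$, it has to be computed only for observed actions. By construction,
$$|\rho_a-1|\le2\eta,\qquad \sum_aN_a\rho_a=n.\tag{5}$$
The use of $n-1$ trials in (4) is what makes the ratios unbiased after recentering.

**Algorithm 1: Batch Linear C-PSEC-TD(0)**

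1. Set $W_{-1}^i=1$ for every episode $i$.
2. For $t=0,1,\dots$ and each $s\in\mathcal S$ for which $I=\{i:s_t^i=s\}$ is nonempty:
   - Let $\omega$ be the mean of $W_{t-1}^i$ over $i\in I$.
   - If $|\omega-1|\le\eta$, compute the conservative ratios from $(a_t^i)_{i\in I}$ and $\pi(\cdot|s)$. Set $W_t^i=\omega\rho_{a_t^i}$ for $i\in I$.
   - Otherwise, set $W_t^i=\omega$ for $i\in I$.
3. Repeat update (1) with these weights.

The weights are computed once, in a forward pass. They depend on neither the features nor the reward values.

### 4.1 Convergence of Batch Linear C-PSEC-TD(0)

**Theorem 3 (Convergence).** *For every batch that $\pi$ can generate, all weights satisfy $|W_t^i-1|\le0.4\sqrt\varepsilon$. For every feature map, every $\gamma\in[0,1]$ and every*
$$0<\alpha\le\Big(2\sum_{i,t}\|x(s_t^i)\|^2\Big)^{-1},$$
*C-PSEC-TD(0) converges geometrically from every initial vector. The limiting predictions $\hat v$ on observed states depend on neither $\alpha$ nor the initial vector. If those states have linearly independent features, then $\hat v$ is the certainty-equivalence estimate of the reweighted batch:*
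$$\hat v(s)=\frac{\sum_{i,t:\,s_t^i=s}W_t^i\,\big(r_t^i+\gamma\hat v(s_{t+1}^i)\big)}{\sum_{i,t:\,s_t^i=s}W_t^i}.$$

The proof is in Appendix C.

### 4.2 Data Efficiency of Batch Linear C-PSEC-TD(0)

Let $f(s,a,s')$ take values in a Euclidean space. The main example is the TD update at a fixed parameter. Define
$$J(f)=\mathbb E\sum_{t<L}f(s_t,a_t,s_{t+1}),\qquad \hat J(f)=\frac1m\sum_{i,t}W_t^i\,f(s_t^i,a_t^i,s_{t+1}^i).$$
Let $V_f(s)$ and $Q_f(s,a)$ be the expected undiscounted sums of $f$ starting from $s$ and from $(s,a)$. Let $B(f)$ be the maximum of $\|f(s,a,s')+V_f(s')\|$ over possible transitions.

**Definition 2 (Transition and policy sampling variances).**
$$\sigma_P^2(f)=\operatorname{Var}V_f(s_0)+\sum_{s,a}d(s)\pi(a|s)\operatorname{Var}\big(f(s,a,s')+V_f(s')\,\big|\,s,a\big),$$
$$\sigma_\pi^2(f)=\sum_sd(s)\operatorname{Var}_{a\sim\pi(\cdot|s)}Q_f(s,a).$$

For TD(0), the law of total variance gives $\operatorname{Var}\hat J(f)=(\sigma_P^2+\sigma_\pi^2)/m$. The part $\sigma_P^2/m$ is the Cramér–Rao bound when $\pi$ is known and the dynamics are not (Jiang and Li, 2016; see Appendix E). The part $\sigma_\pi^2/m$ is the policy sampling error.

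We measure the size of the problem by
$$K_m=\sum_{t,s,a}\min\{1,\ m\Pr(s_t=s,\,a_t=a)\}.$$
If the state determines the time step, as is usual with a finite horizon, then $K_m\le|\mathcal S||\mathcal A|$. For any fixed MDP, the geometric tails of $L$ give $K_m=O(\log m)$.

**Theorem 4 (Sampling error of the updates).** *For every MDP, every $m\ge1$ and every $f$, the weights of Algorithm 1 satisfy $\mathbb E\hat J(f)=J(f)$ and*
$$\operatorname{Var}\hat J(f)\le\min\left\{(1+\varepsilon)\,\frac{\sigma_P^2(f)+\sigma_\pi^2(f)}m,\ \ \frac{\sigma_P^2(f)}m+\frac{C\,B(f)^2K_m}{\varepsilon\,m^2}\right\}.$$

The proof is in Appendix D. There is no burn-in, and the horizon enters the remainder only through $B(f)$ and $K_m$. One set of weights serves all $f$, so the theorem also covers the update of a nonlinear approximator at any fixed parameter.

We next pass from the updates to their limit. Let $\phi(s)$ list an orthonormal basis, for $\|\cdot\|_\pi$, of the span of the features. Put $A=J\big(\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big)$, which is invertible, and define
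$$f^*=A^{-1}\phi(s)\big(R(s,a,s')+\gamma v^*(s')-v^*(s)\big),\qquad F^*=A^{-1}\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top .$$
A small batch need not determine the predictions at unobserved states, so we truncate the loss at an arbitrary level $M>0$:
$$\operatorname{Err}(\hat v)=\Big(\mathbb E\min\{\|\hat v-v^*\|_\pi^2,\ M^2\}\Big)^{1/2}.$$
If $v^\pi$ is representable and $|v^\pi|\le M/2$, then $\operatorname{Err}(\hat v)^2$ bounds the expected MSVE of $\hat v$ clipped to $[-M/2,M/2]$.

**Theorem 5 (Data efficiency).** *Let $\hat v_{\rm TD}$ and $\hat v_{\rm C}$ be the limits of batch TD(0) and C-PSEC-TD(0), for any features and any initial vectors. Let*
$$\Gamma=\|L\|_{L^2}\big(B(f^*)^2/M+M\,B(F^*)^2\big).$$
*Then for every $m\ge1$,*
$$\left|\operatorname{Err}(\hat v_{\rm TD})-\sqrt{\frac{\sigma_P^2(f^*)+\sigma_\pi^2(f^*)}{m}}\right|\le\frac{C\Gamma}m,$$
$$\operatorname{Err}(\hat v_{\rm C})\le\min\left\{\sqrt{1+\varepsilon}\,\operatorname{Err}(\hat v_{\rm TD}),\ \sqrt{\frac{\sigma_P^2(f^*)}m+\frac{C\,B(f^*)^2K_m}{\varepsilon m^2}}\right\}+\frac{C\Gamma}m .$$

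The proof is in Appendix E. C-PSEC-TD(0) therefore removes the whole policy sampling error from the leading term, whether or not $v^\pi$ is representable. The leading term that remains is the Cramér–Rao bound for $v^*$. The constant $\Gamma$ depends on the number of states and on small visitation probabilities only through the scale and conditioning of the features.

## 5. Limits on Data Efficiency

This section answers three questions:

1. Can any estimator improve on the remainder $K_m/m^2$?
2. How does the PSEC limit (3) compare?
3. Is the factor $1/\varepsilon$ necessary?

It suffices to consider *one-step problems*. These have one non-terminal state with feature $1$, rewards in $[-1,1]$, and episodes of length one. There $\hat v_{\rm C}=\hat J(R)$, so Theorem 4 bounds the expected MSVE directly, with no truncation and no $\Gamma$. When the action determines the reward, $\sigma_P=0$ and all error is policy sampling error.

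**Theorem 6 (Lower bounds).**

*(a) Let $1\le K\le m/4$. There is a policy on $K+2$ actions for which, over one-step problems whose rewards are determined by the action, the following hold.*

- *Every estimator has expected MSVE at least $K/(4m^2)$ on some problem.*
- *C-PSEC-TD(0) has expected MSVE at most $CK/(\varepsilon m^2)$ on every problem.*
- *On one problem, TD(0) has expected MSVE between $15/(16m)$ and $1/m$, and (3) has expected MSVE at least $K^2/(16m^2)$.*

*(b) Let $2\le K\le m\le K/(32\varepsilon)$. Consider any rule that assigns nonnegative weights, not all zero, without using the reward values. Suppose that with $m$ episodes its expected MSVE is at most $1+\varepsilon$ times that of TD(0) on every one-step problem. Then its expected MSVE is at least $1/(16m)$ on some one-step problem with $K$ actions and $\sigma_P=0$.*

The proof is in Appendix F. With $K\approx m^{2/3}$ and fixed $\varepsilon$, part (a) gives errors of order at least $m^{-2/3}$ for PSEC, $m^{-1}$ for TD(0), and at most $m^{-4/3}$ for C-PSEC.

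Part (b) says that a reweighting which is never more than a factor $1+\varepsilon$ worse than TD(0) needs $\Omega(K/\varepsilon)$ episodes to remove most of the policy sampling error. By Theorem 4, $O(K/\varepsilon)$ episodes suffice. In particular, no such reweighting achieves both bounds of Theorem 4 with $1+\varepsilon$ replaced by $1$.

## 6. Related Work

We discuss work on estimated behavior policies, on efficient policy evaluation, and on the stability of TD.

PSEC builds on importance sampling with an estimated behavior policy (Li et al., 2015; Hanna et al., 2019). Li et al. already identified the bias caused by unobserved actions in bandits. Zhou et al. (2025) study the trade-off between asymptotic variance and finite-sample bias for such estimators. Zhong et al. (2022) reduce policy sampling error by changing how the data are collected, whereas our batch is fixed. Pan and Schölkopf (2026) reduce the variance of tabular TD with advantage control variates. They work in a large-sample approximation and leave the small-sample bias open. In survey sampling, unbiased post-stratification goes back to Fuller (1966), and bounded calibration weights to Deville and Särndal (1992).

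For the scalar value of a policy, the Cramér–Rao bound of Jiang and Li (2016) is attained asymptotically by doubly robust estimators (Kallus and Uehara, 2020) and by marginalized importance sampling (Yin and Wang, 2020). Our pooling of weights by time and state is the marginalization idea of Xie et al. (2019), and our variance decomposition follows these papers. The closest finite-sample result is Theorem 3.1 of Yin and Wang. It requires $m$ to exceed $16\log m$ divided by the smallest state–action probability. Its remainder is of order $m^{-3/2}\sqrt{\log m}$ and depends on the smallest state probability. Unlike Theorem 4, it also covers off-policy data. Kallus and Uehara (2019) give scalar estimators that are asymptotically never worse than importance sampling. To our knowledge, no earlier work gives positive, conserved weights with the guarantees of Theorem 4, or the trade-off of Theorem 6(b).

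The link between conserved weight and stability is due to Sutton (1988) and Tsitsiklis and Van Roy (1997), and the mechanism behind Theorem 1 is that of Baird (1995). Emphatic and occupancy weights restore stability off-policy (Sutton et al., 2016; Hallak and Mannor, 2017; van der Laan and Kallus, 2025). Wang and Zhang (2024) and Wu et al. (2025) analyze TD without independence assumptions on the features. Lemma 7 is a batch form of this standard reasoning. Our contribution is a set of weights that meets its hypotheses on every batch and also achieves the optimal trade-off above.

## 7. Summary and Discussion

Correcting action frequencies separately in each state can make batch TD(0) diverge, and can make it less accurate. A correction that conserves weight and is calibrated to be unbiased converges for all features. It loses at most a factor $1+\varepsilon$ in variance to TD(0), and it removes policy sampling error at the optimal rate.

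The results have limitations. Theorems 4 and 5 are on-policy; off-policy we prove only convergence. The correction needs repeated visits to a state at the same time step, so it does nothing when states never repeat. In a deterministic tabular problem whose transitions have all been observed, (3) is exact, while we guarantee only a second-order error. We report no experiments. Extensions to TD($\lambda$), and to pooling across time steps or similar states, are natural next steps.

## Appendix A. Standard Inequalities for the Proofs

**(ES)** Let $Y$ be a square-integrable function of independent variables, and let $Y^{(i)}$ be any function of all but the $i$th. Then $\operatorname{Var}Y\le\sum_i\mathbb E\|Y-Y^{(i)}\|^2$. This is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate.

**(RB)** For martingale differences $\xi_j$ in a Euclidean space of any dimension,
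$$\mathbb E\Big\|\sum_j\xi_j\Big\|^4\le C\,\mathbb E\Big(\sum_j\mathbb E\big[\|\xi_j\|^2\,\big|\,\mathcal F_{j-1}\big]\Big)^2+C\sum_j\mathbb E\|\xi_j\|^4 .$$
This is the Rosenthal–Burkholder inequality (Pinelis, 1994).

**(BK)** If $N\sim\mathrm{Bin}(m,p)$ with $m\ge2$ and $1/m\le p\le1-1/m$, then $\mathbb E|N-mp|\ge\sqrt{mp(1-p)/2}$ (Berend and Kontorovich, 2013).

## Appendix B. Divergence of Batch Linear PSEC-TD(0)

*Proof of Theorem 1.* Update (2) is affine with linear part $I-\alpha H$, where $H=X^\top D(I-\gamma U)X$. If an eigenvalue $\lambda$ of $H$ has negative real part, then $|1-\alpha\lambda|>1$ for all $\alpha>0$.

(a) Episodes start in $s_1$, where the policy chooses between two actions with probability $1/2$ each. One terminates and the other leads to $s_2$. In $s_2$ the policy is deterministic and the episode terminates. Let $x(s_1)=(1,0)^\top$ and $x(s_2)=(4/\gamma,1)^\top$.

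Take the batch in which exactly one episode visits $s_2$. All actions of positive probability are observed, so the two variants agree, and
$$H=m\,x(s_1)\big(x(s_1)-\tfrac\gamma2x(s_2)\big)^\top+x(s_2)x(s_2)^\top .$$
Hence $\operatorname{tr}H=1+16/\gamma^2-m<0$ and $\det H=m>0$. Both eigenvalues have negative real part. Every orbit other than the fixed point is therefore unbounded, and so are the predictions, because $X$ is invertible. For example, $\gamma=1$ and $m=18$ give
$$H=\begin{pmatrix}-2&-5\\4&1\end{pmatrix}.$$

(b) First let $\gamma=1$, and put $\ell=8m^2$ and $\beta=1/(2m)$. A *block* consists of the states
$$u_0\to u_1\to\dots\to u_\ell\to\{p,q\}\to z_\ell\to z_{\ell-1}\to\dots\to z_1 .$$
At $u_\ell$, two equiprobable actions lead to $p$ and to $q$. Elsewhere the policy is deterministic. The MDP is a series of blocks followed by termination.

Each block has one feature $y$, which is zero outside the block. Inside it,
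$$y(u_j)=y(z_j)=j/\ell,\qquad y(p)=1+\beta,\qquad y(q)=1-\beta .$$
All features vanish at the first state of every block, so $H$ is diagonal, for either variant. Suppose $k$ episodes visit $p$ in some block, with $1\le k<m/2$. The term at $u_\ell$ vanishes, and the diagonal entry of that block is
$$-m\sum_{j=0}^{\ell-1}\frac j{\ell^2}+k(1+\beta)\beta-(m-k)(1-\beta)\beta+m\sum_{j=1}^{\ell}\frac j{\ell^2}=\frac m\ell+m\beta^2+(2k-m)\beta\le-\frac1{8m}.$$
For $m\ge3$ this event has positive probability, independently across blocks. With enough blocks, it occurs in some block with probability at least $1-\delta$.

Now append to each feature vector $\xi$ times the one-hot encoding of its state. For $\xi>0$ the feature vectors are linearly independent. There are finitely many batches, and eigenvalues are continuous in $(\xi,\gamma)$. So for some $\xi>0$ and $\gamma<1$, the matrix $H$ has an eigenvalue $\lambda$ with negative real part on every batch in the event above.

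Let $z$ be a corresponding left eigenvector. The scalar $z^*w$ follows an affine recursion with multiplier $1-\alpha\lambda$, so it is unbounded for almost every initial vector. Since $\lambda z^*w=z^*Hw$ is a linear function of $Xw$, the predictions are unbounded too. ∎

## Appendix C. Convergence under Conserved Weights

**Lemma 7.** *Let $Q$ be a nonnegative matrix with $Q\mathbf1\le\mathbf1$ and $I-Q$ invertible. Let $e>0$ satisfy $e^\top Q\le e^\top$, and put $E=\operatorname{diag}(e)$. Take any $X$ and $r$, let $\Lambda=\lambda_{\max}(X^\top EX)$, and let $0<\alpha<1/\Lambda$. Then*
$$w\leftarrow w+\alpha X^\top E(r+QXw-Xw)$$
*converges geometrically from every initial vector. All fixed points have the same $Xw$. If the rows of $X$ are linearly independent, then $Xw=(I-Q)^{-1}r$.*

*Proof.* By Jensen's inequality,
$$\|Qv\|_E^2\le\sum_{s,s'}e(s)Q(s,s')v(s')^2\le\|v\|_E^2 .$$
Therefore
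$$2\langle v,(I-Q)v\rangle_E=\|(I-Q)v\|_E^2+\|v\|_E^2-\|Qv\|_E^2\ge\|(I-Q)v\|_E^2 .$$
Let $H=X^\top E(I-Q)X$. Since $\|Hz\|^2\le\Lambda\|(I-Q)Xz\|_E^2$, we obtain
$$\|(I-\alpha H)z\|^2\le\|z\|^2-\alpha(1-\alpha\Lambda)\,\|(I-Q)Xz\|_E^2 .$$
The last norm is positive for every nonzero $z$ in the row space of $X$. That space contains all updates, so the iteration is a strict contraction on it. The component of $w$ in $\ker X$ never changes and does not affect the update. This proves convergence and the uniqueness of $Xw$.

If the rows of $X$ are independent, then $X^\top E$ is injective, so a fixed point satisfies $Xw=r+QXw$. ∎

Taking $e=d$, and $Q$ equal to $\gamma$ times the true transition matrix under $\pi$, shows that $v^*$ exists and is unique. It also shows that $A$ is invertible.

*Proof of Proposition 2.* The matrix $Q=\gamma U$ is substochastic. Its spectral radius is below 1. This is clear if $\gamma<1$. Otherwise, an observed episode leads from any observed state, through positive entries of $Q$, to a row whose sum is below 1. Hence $e^\top=n^\top\sum_jQ^j\ge n^\top>0$ and $e^\top Q=e^\top-n^\top\le e^\top$. Apply Lemma 7. ∎

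*Proof of Theorem 3.* By (5), a corrected weight lies between $(1-\eta)(1-2\eta)$ and $(1+\eta)(1+2\eta)$. Every other weight is an average of earlier weights. By induction, $|W_t^i-1|\le4\eta=0.4\sqrt\varepsilon$. Equation (5) also gives, for every $t\ge0$ and $s\in\mathcal S$,
$$\sum_{i:\,s_t^i=s}W_t^i=\sum_{i:\,s_t^i=s}W_{t-1}^i .\tag{6}$$

Let $e(s)$ be the total weight of the transitions out of $s$, and let $r(s)$ be their weighted mean reward. Let $e(s)Q(s,s')$ be $\gamma$ times the total weight of the transitions from $s$ to $s'$. Then (1) is the iteration of Lemma 7, and $Q\mathbf1\le\mathbf1$.

Summing (6) over $t$ shows that $e(s)$ is the weight entering $s$ plus the number of episodes that start there. Thus $e^\top Q\le e^\top$. All weights are positive and all episodes terminate, so $I-Q$ is invertible as in the previous proof. Finally,
$$\Lambda\le\operatorname{tr}(X^\top EX)\le1.4\sum_{i,t}\|x(s_t^i)\|^2 ,$$
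so the stated step sizes are admissible. ∎

## Appendix D. Sampling Error of the Conservative Weights

We analyze one action, then one state, and then the whole batch.

### D.1 One Action

**Lemma 8.** *Let $n\ge1+\eta^{-2}$, $\lambda=n\pi_a>0$, $N'\sim\mathrm{Bin}(n-1,\pi_a)$ and $N\sim\mathrm{Bin}(n,\pi_a)$. With the convention $0/0=0$,*
$$\lambda\Pr\big(\psi_a(N'+1)\ne\psi_a(N')\big)\le\frac{C\min\{1,\lambda\}}{\eta^2},\qquad \mathbb E\,\frac{(\psi_a(N)-N)^2}N\le C\min\{1,\lambda\}.$$

*Proof.* The two left sides are at most $\lambda$ and $\eta^2\lambda$. This settles the case $\lambda\le400/\eta^2$, so assume $\lambda>400/\eta^2$.

Consider any $c$ with $|c-\lambda|\le\sqrt\lambda$. Then $c\ge\lambda/2$. We have $\psi_c(k)=c$ whenever $|k-c|\le\eta c/2$, and hence whenever $|k-c|\le\eta\lambda/4$. Also, $\psi_c(k)$ always lies between $k$ and $c$. Consequently,
$$|\psi_c(k)-c|\le\frac{4(k-c)^2}{\eta\lambda}\quad\text{for all }k.$$

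Each $T\in\{N',N'+1,N\}$ has variance at most $\lambda$ and mean within 1 of $\lambda$. So $\mathbb E(T-c)^2\le5\lambda$, and
$$|\mathbb E\psi_c(N')-c|\le20/\eta<\sqrt\lambda .$$
Apply this at $c=\lambda\pm\sqrt\lambda$. Monotonicity in $c$ and (4) then give $|c_a-\lambda|\le\sqrt\lambda$.

By Markov's inequality, $\Pr(\psi_a(T)\ne c_a)\le80/(\eta^2\lambda)$. Taking $T=N'$ and $T=N'+1$ proves the first claim.

For the second claim, we use
$$\frac{(\psi_a(k)-k)^2}{k}\le\frac{2(k-c_a)^2}{c_a}.$$
For $k\ge c_a/2$, this follows from $|\psi_a(k)-k|\le|c_a-k|$. For $k<c_a/2$, the left side is at most $\eta^2k\le c_a/2$, and the right side is at least $c_a/2$. At $k=N$, the right side has expectation at most 20. ∎

### D.2 One State

**Lemma 9.** *Let $(a_i,y_i)_{i\le n}$ be i.i.d., with $n\ge1$, $a_i\sim(\pi_a)$ and $\|y_i\|\le B$. Put*
$$\tau^2=\mathbb E\operatorname{Var}(y|a),\qquad \nu^2=\operatorname{Var}\mathbb E[y|a],\qquad k(n)=\sum_a\min\{1,n\pi_a\}.$$
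*Then $Y=\sum_i\rho_{a_i}(y_i-\mathbb Ey)$ satisfies:*

1. $\mathbb EY=0$.
2. $\mathbb E\|Y\|^2\le(1+32\eta^2)\,n(\tau^2+\nu^2)$.
3. $\mathbb E\|Y\|^2\le n\tau^2+CB^2k(n)/\eta^2$.
4. $\mathbb E\|Y\|^4\le CB^4n^2$.

*Proof.* Note that $k(n)\ge1$, and that $\nu^2$ and each $\operatorname{Var}(y|a)$ are at most $B^2$. If $n<1+\eta^{-2}$, then $Y$ is a centered i.i.d. sum and $n\nu^2\le2B^2/\eta^2$, so all four claims hold. Assume from now on that $n\ge1+\eta^{-2}$.

Let $q_a=\mathbb E[y|a]-\mathbb Ey$, so that $\sum_a\pi_aq_a=0$ and $\|q_a\|\le2B$. Write $Y=Y_1+Y_2$, where
$$Y_1=\sum_i\rho_{a_i}\big(y_i-\mathbb E[y_i|a_i]\big),\qquad Y_2=\sum_aN_a\rho_aq_a .$$
Given the actions, $Y_1$ is centered and $Y_2$ is constant. Hence the two are orthogonal.

**Unbiasedness.** Definition 1 gives
$$N_a(\rho_a-1)=\frac1n\sum_{b\ne a}\big(N_b\psi_a(N_a)-N_a\psi_b(N_b)\big).$$
For $b\ne a$, write $N_b$ as a sum of indicators. Given that one draw equals $b$, the count $N_a$ is $\mathrm{Bin}(n-1,\pi_a)$. So (4) yields $\mathbb E[N_b\psi_a(N_a)]=n^2\pi_a\pi_b$, which is symmetric in $a$ and $b$. Therefore $\mathbb E[N_a\rho_a]=n\pi_a$, and claim 1 follows.

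**Transition noise.** By unbiasedness, $\mathbb E[N_a\rho_a^2]=n\pi_a+\mathbb E[N_a(\rho_a-1)^2]$. Hence
$$\mathbb E\|Y_1\|^2=n\tau^2+\sum_a\mathbb E[N_a(\rho_a-1)^2]\operatorname{Var}(y|a).$$
By (5), this is at most $(1+4\eta^2)n\tau^2$.

Moreover, $\rho_a-1$ is the deviation of $\psi_a(N_a)/N_a$ from its $N$-weighted mean. The mean minimizes the weighted sum of squared deviations, so
$$\sum_aN_a(\rho_a-1)^2\le\sum_a\frac{(\psi_a(N_a)-N_a)^2}{N_a}.$$
Lemma 8 now gives $\mathbb E\|Y_1\|^2\le n\tau^2+CB^2k(n)$.

**Action noise.** We have $Y_2=\Phi(N)$, where
$$\Phi(N)=\sum_b\psi_b(N_b)q_b-\Big(\frac1n\sum_b\psi_b(N_b)-1\Big)\sum_bN_bq_b .$$
Let $N'$ be the counts of the first $n-1$ actions. Write $a=a_n$ and $q=q_a$, and put
$$g=\psi_a(N_a'+1)-\psi_a(N_a'),\qquad \kappa=\frac{\psi_a(N_a'+1)}{N_a'+1},$$
$$G=\frac1n\sum_b\psi_b(N_b')-1,\qquad Z=\sum_bN_b'q_b .$$
The function $\psi_a(k)$ is nondecreasing and $\psi_a(k)/k$ is nonincreasing, so $0\le g\le\kappa\le1+\eta$.

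The pair $(G,Z)$ is independent of $a$. We have $\mathbb EZ=0$, and $\mathbb EG=0$ by (4). Also $\|Z\|_{L^2}\le\nu\sqrt n$. Deleting one action changes $G$ by at most $(1+\eta)/n$, so (ES) gives $\|G\|_{L^2}\le(1+\eta)/\sqrt n$.

Expanding $\Phi$,
$$\Delta:=\Phi(N)-\Phi(N')=\Big(1-\frac1n\Big)gq-\mathcal R,\qquad \mathcal R=Gq+\frac{gZ}n .$$
The bounds above give $\mathbb E\|\mathcal R\|^2\le4(1+\eta)^2\nu^2/n\le5\nu^2/n$. By (ES) and symmetry,
$$\mathbb E\|Y_2\|^2\le n\,\mathbb E\|\Delta\|^2.\tag{7}$$

*Claim 3.* From (7) and Lemma 8,
$$\mathbb E\|Y_2\|^2\le2n\,\mathbb E\|gq\|^2+10\nu^2\le CB^2\sum_an\pi_a\Pr(g\ne0\,|\,a)+10B^2\le\frac{CB^2k(n)}{\eta^2}.$$
Adding the second bound for $Y_1$ proves the claim.

*Claim 2.* Let $N''\sim\mathrm{Bin}(n-2,\pi_a)$. By size-biasing, (4) says that
$$\mathbb E\,\frac{\psi_a(N''+1)}{N''+1}=\frac n{n-1}.$$
Since $N_a'$ stochastically dominates $N''$ and $\psi_a(k)/k$ is nonincreasing, $\mathbb E[\kappa|a]\le n/(n-1)\le1+\eta^2$. Using $\kappa^2=2\kappa-1+(\kappa-1)^2$, we get $\mathbb E[\kappa^2|a]\le1+3\eta^2$.

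Put $\theta=\|(\kappa-g)q\|_{L^2}$. Since $0\le g\le\kappa$, we have $g^2+(\kappa-g)^2\le\kappa^2$. Hence
$$\mathbb E\|gq\|^2\le(1+3\eta^2)\nu^2-\theta^2,\qquad \|(g-1)q\|_{L^2}\le\eta\nu+\theta .$$
Because $G$ and $Z$ are centered and independent of $a$,
$$\mathbb E\langle gq,\mathcal R\rangle=\mathbb E\big[(g-1)G\|q\|^2\big]+\frac1n\mathbb E\big[(g^2-1)\langle q,Z\rangle\big].$$
By Cauchy–Schwarz and $n^{-1/2}\le\eta$, its absolute value is at most
$$\|(g-1)q\|_{L^2}\,\frac{(3+2\eta)\nu}{\sqrt n}\le4\eta\nu(\eta\nu+\theta).$$
Altogether,
$$\mathbb E\|\Delta\|^2\le(1+3\eta^2)\nu^2-\theta^2+8\eta\nu(\eta\nu+\theta)+5\eta^2\nu^2\le(1+32\eta^2)\nu^2,$$
where we used $8\eta\nu\theta-\theta^2\le16\eta^2\nu^2$. With (7) and the first bound for $Y_1$, this proves the claim.

*Claim 4.* Since $|G|\le1$ and $\|Z\|\le2Bn$, we have $\|\Delta\|\le7B$. Changing one action therefore changes $Y_2$ by at most $14B$. Apply (RB) to the Doob martingale of $Y_2$, and to $Y_1$ conditionally on the actions. ∎

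### D.3 The Whole Batch

*Proof of Theorem 4.* Call $u=(t,s)$ a *node*. Let $I_u$ and $\omega_u$ be as in Algorithm 1, with $\omega_u=1$ if $I_u$ is empty. Put $n_u=|I_u|$ and $\lambda_u=\mathbb En_u$, and ignore nodes with $\lambda_u=0$. Write $V=V_f$ and $B=B(f)$, and let
$$y_t^i=f(s_t^i,a_t^i,s_{t+1}^i)+V(s_{t+1}^i),$$
whose mean given $s_t^i=s$ is $V(s)$.

**Step 1: a martingale decomposition.** By (6), $\sum_iW_t^iV(s_t^i)=\sum_iW_{t-1}^iV(s_t^i)$. The terms in $V$ therefore telescope:
$$m\big(\hat J(f)-J(f)\big)=\sum_i\big(V(s_0^i)-J(f)\big)+\sum_u\xi_u,\qquad \xi_u=\sum_{i\in I_u}W_t^i\big(y_t^i-V(s)\big).\tag{8}$$

Reveal the start states, and then reveal the transitions node by node in order of time. Just before $u$, the set $I_u$ and the number $\omega_u$ are known, and the pairs $(a_t^i,y_t^i)_{i\in I_u}$ are i.i.d. If $|\omega_u-1|\le\eta$, then $\xi_u$ is $\omega_u$ times the sum in Lemma 9. Otherwise it is $\omega_u$ times an unweighted centered sum.

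Let $\tau_u^2$ and $\nu_u^2$ be the variances in Lemma 9 at node $u$. In both cases $\xi_u$ is a martingale difference, and
$$\mathbb E\|\xi_u\|^2\le(1+32\eta^2)\,\mathbb E[n_u\omega_u^2]\,(\tau_u^2+\nu_u^2).\tag{9}$$
Since $\omega_u\le2$ and $\sum_u\lambda_u=m\mathbb EL<\infty$, the martingale is bounded in $L^2$. Thus $\mathbb E\hat J(f)=J(f)$, and the variances in (8) add. By Definition 2,
$$m\operatorname{Var}V(s_0)+\sum_u\lambda_u\tau_u^2=m\sigma_P^2,\qquad \sum_u\lambda_u\nu_u^2=m\sigma_\pi^2 .\tag{10}$$

The same argument applies when $f$ is the indicator of a single node $u$, with $V$ then a function of the node. For that $f$ we have $m\hat J(f)=n_u\omega_u$, so $\mathbb E[n_u\omega_u]=\lambda_u$. Setting $\chi_u=\mathbb E[n_u(\omega_u-1)^2]$, we obtain
$$\mathbb E[n_u\omega_u^2]=\lambda_u+\chi_u,\qquad \chi_u\le16\eta^2\lambda_u .\tag{11}$$

**Step 2: comparison with TD(0).** Combine (9), (10) and (11). Since $\eta\le1/10$,
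$$(1+32\eta^2)(1+16\eta^2)\le1+100\eta^2=1+\varepsilon .$$
This proves the first variance bound, including for indicators of nodes.

**Step 3: the pooled weights concentrate.** The count $n_u$ is binomial, so $\operatorname{Var}n_u\le\lambda_u$. Step 2, applied to the indicator of $u$, gives $\operatorname{Var}(n_u\omega_u)\le(1+\varepsilon)\operatorname{Var}n_u\le2\lambda_u$. The two variables have the same mean, so
$$\mathbb E(n_u\omega_u-n_u)^2\le6\lambda_u .$$
Split $\chi_u$ according to whether $n_u\ge\lambda_u/2$. By Chebyshev's inequality,
$$\chi_u\le\frac2{\lambda_u}\,6\lambda_u+\frac{\lambda_u}2\Pr(n_u<\lambda_u/2)\le14 .$$
Together with (11), this gives $\chi_u\le14\min\{1,\lambda_u\}$.

**Step 4: the second-order bound.** If $|\omega_u-1|\le\eta$, use claim 3 of Lemma 9. Otherwise the conditional variance of $\xi_u$ is $\omega_u^2n_u(\tau_u^2+\nu_u^2)$, and $n_u\le n_u(\omega_u-1)^2/\eta^2$. Hence
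$$\mathbb E\|\xi_u\|^2\le(\lambda_u+\chi_u)\tau_u^2+\frac{CB^2}{\eta^2}\Big(\mathbb E\sum_a\min\{1,n_u\pi(a|s)\}+\chi_u\Big).$$
Put $k_u=\sum_a\min\{1,\lambda_u\pi(a|s)\}$. The expectation on the right is at most $k_u$, by Jensen's inequality. Also $\chi_u\le14\min\{1,\lambda_u\}\le14k_u$. Therefore
$$\mathbb E\|\xi_u\|^2\le\lambda_u\tau_u^2+CB^2k_u/\eta^2 .$$
Sum over $u$, and use (10), $\sum_uk_u=K_m$ and $\eta^2=\varepsilon/100$. ∎

We also record a fourth-moment bound. The conditional second and fourth moments of $\xi_u$ are at most $CB^2n_u$ and $CB^4n_u^2$. Moreover,
$$\mathbb E\sum_un_u^2\le\mathbb E\Big(\sum_un_u\Big)^2\le m^2\,\mathbb EL^2 .$$
Applying (RB) to (8) gives
$$\|\hat J(f)-J(f)\|_{L^4}^2\le CB(f)^2\,\|L\|_{L^2}/m .\tag{12}$$
The same proof gives (12) for $W\equiv1$.

## Appendix E. Error of the Learned Value Function

*Proof of Theorem 5.* Consider either algorithm, with its own weights in $\hat J$. Write its limit as $\hat v=v^*+\phi^\top h$, so that $\|\hat v-v^*\|_\pi=\|h\|$. The update vanishes at the limit, which means that $\hat J(F^*)h=\hat J(f^*)$.

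Put $\zeta=\hat J(f^*)$ and $\Xi=\hat J(F^*)-I$. Both are centered, since $J(f^*)=0$ and $J(F^*)=I$. They satisfy $(I+\Xi)h=\zeta$. Let $\ell=\min\{\|h\|,M\}$.

For an upper bound on $\ell$, there are two cases. If $\|\Xi\|\le1/2$, then $\ell\le\|\zeta\|(1+2\|\Xi\|)$. Otherwise $\ell\le M\le4M\|\Xi\|^2$.

For a lower bound, note that $\|h\|\ge\|\zeta\|(1-\|\Xi\|)$ and $M\ge\|\zeta\|-\|\zeta\|^2/M$.

In all cases,
$$\big|\ell-\|\zeta\|\big|\le2\|\Xi\|\|\zeta\|+4M\|\Xi\|^2+\frac{\|\zeta\|^2}M\le5M\|\Xi\|^2+\frac{2\|\zeta\|^2}M .$$
Take $L^2$ norms and use (12):
$$\Big|\operatorname{Err}(\hat v)-\sqrt{\operatorname{Var}\hat J(f^*)}\Big|\le C\Gamma/m .$$
For TD(0) the variance is $(\sigma_P^2+\sigma_\pi^2)/m$. For C-PSEC-TD(0) it is bounded by Theorem 4. Both claims follow. ∎

**The Cramér–Rao bound.** For completeness we recall the standard calculation. Let the start distribution and $P$ vary on their supports, with $\pi$ fixed. The scores of an episode are the sums $S=b_0(s_0)+\sum_tb(s_t,a_t,s_{t+1})$, where $\mathbb Eb_0(s_0)=0$ and $\mathbb E[b\,|\,s,a]=0$. Put
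$$\Psi=V_f(s_0)-J(f)+\sum_t\big(f(s_t,a_t,s_{t+1})+V_f(s_{t+1})-Q_f(s_t,a_t)\big).$$
The centered episode sum of $f$ differs from $\Psi$ by $\sum_t(Q_f(s_t,a_t)-V_f(s_t))$, which is orthogonal to every score. So the derivative of $J(f)$ along $S$ is $\mathbb E[S\Psi]$. Each coordinate of $\Psi$ is itself a score. The trace of the Cramér–Rao bound is therefore $\mathbb E\|\Psi\|^2/m=\sigma_P^2(f)/m$.

Under perturbed dynamics, the TD fixed point is $v^*+\phi^\top h$, where $J(F^*)h=J(f^*)$ and $f^*,F^*$ are held fixed. At the true dynamics, $h$ has the same derivative as $J(f^*)$. The bound for $v^*$ is thus $\sigma_P^2(f^*)/m$.

## Appendix F. Lower Bounds

*Proof of Theorem 6.* (a) Give each of $K$ rare actions probability $1/m$. Let two common actions share the remaining probability equally. A rare action is unobserved with probability $(1-1/m)^m\ge1/4$.

Let the rewards of the rare actions be independent uniform signs, and let the other two rewards be zero. Given the batch, the unobserved signs are still independent and uniform. Each contributes $1/m^2$ to the posterior variance of the value. The Bayes risk is therefore at least $K/(4m^2)$, which proves the first claim.

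The second claim is Theorem 4 with $\sigma_P=0$, $B\le1$ and $K_m\le K+2$.

For the third claim, give reward $1$ to the rare actions, and rewards $+1$ and $-1$ to the common ones. TD(0) returns the sample mean, whose variance is $(1-K^2/m^2)/m$. The estimate (3) has bias $-\sum_a\pi_aR(a)(1-\pi_a)^m$. The two common actions cancel in this sum, so the bias has magnitude at least $K/(4m)$.

(b) Let $\pi$ be uniform on $K$ actions. Let the terminal state be uniform on $T\ge m/\varepsilon$ outcomes, independently of the action. Weighted TD(0) returns $\sum_ip_ir_0^i$, where $p_i=W_0^i/\sum_jW_0^j$. The joint law of $p$ and the observed actions and states does not depend on the reward function.

First let the reward be an independent uniform sign attached to each terminal state. Let $p(z)$ be the total of $p_i$ over episodes ending in $z$. Averaged over the signs, the expected MSVE is
$$\mathbb E\sum_z\big(p(z)-1/T\big)^2=\mathbb E\sum_zp(z)^2-\frac1T\ge\mathbb E\sum_ip_i^2-\frac1T .$$
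TD(0) has expected MSVE at most $1/m$ for every choice of signs. The hypothesis therefore gives $\mathbb E\sum_i(p_i-1/m)^2\le2\varepsilon/m$. By Cauchy–Schwarz,
$$\mathbb E\sum_i|p_i-1/m|\le\sqrt{2\varepsilon}\le\tfrac14\sqrt{K/m}.$$

Next let $\tilde p(a)$ be the total of $p_i$ over episodes with action $a$. By (BK), $\mathbb E\sum_a|N_a/m-1/K|\ge\frac12\sqrt{K/m}$. The triangle inequality gives
$$\mathbb E\sum_a|\tilde p(a)-1/K|\ge\tfrac14\sqrt{K/m}.$$
By Cauchy–Schwarz again,
$$\mathbb E\sum_a\big(\tilde p(a)-1/K\big)^2\ge\frac1{16m}.$$
The left side is the expected MSVE averaged over rewards that attach an independent uniform sign to each action. So some choice of these signs has expected MSVE at least $1/(16m)$, and every such choice has $\sigma_P=0$. ∎
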